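# On Accelerating Matching Pursuit Without an Inner Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching pursuit reaches its atoms only through a linear minimization oracle, and in its affine invariant form it needs no inner product. Locatello et al. (2018) asked whether acceleration can be affine invariant too, and whether it requires finite dimension. We answer both questions in this oracle model. If the oracle has accuracy $\delta$ and the atomic ball is within a factor $1/\omega$ of some unknown ellipsoid, the optimal dimension-free rate on smooth convex objectives is exactly $\Theta(T^{-p})$ with $p=1+\frac2\pi\arcsin(\delta\omega)$. It is attained, also in infinite dimension, by an explicit algorithm that applies fractional momentum before and after the oracle. The lower bound holds for randomized methods with exponentially many oracle calls. For general atom sets, we characterize the optimal exponent through the basic sequences of the dual atomic norm. It exceeds one precisely when the atomic norm is superreflexive.

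## 1. Introduction

Let $\mathcal A$ be a symmetric set of *atoms* and $f$ a smooth convex function. We consider the problem

$$\min_{x\in\operatorname{lin}(\mathcal A)}f(x).\tag{1}$$

Matching pursuit (MP) passes the current gradient to a linear minimization oracle (LMO) and moves along the atom it receives. Steepest coordinate descent, gradient boosting and steepest descent in a general norm all have this form.

Locatello et al. (2018) showed that MP can be run and analyzed with the atomic norm alone, which gives affine invariant $\mathcal O(1/T)$ and linear rates in any dimension. Their accelerated $\mathcal O(1/T^2)$ method needs more. It samples atoms from a given distribution, and its analysis uses the inner product that this distribution induces on a finite-dimensional span. They left open whether an affine invariant accelerated rate exists and whether finite dimension is necessary.

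The obstacle is that momentum sums gradients and turns the sum into a point. This takes an inner product or a mirror map. MP has only the LMO, which is nonlinear, discontinuous and often inexact. We determine how much acceleration it supports. Our contributions are:

- We give an affine invariant accelerated MP with one gradient and two LMO calls per iteration. Its rate is $\mathcal O(T^{-p})$ with $p=1+\frac2\pi\arcsin(\delta\omega)$, in any dimension (Theorem 5).
- We prove a matching lower bound, with no logarithmic gap (Theorem 6). In particular, a dimension-free rate of $1/T^2$ is impossible even with an exact LMO and atomic balls within one percent of an ellipsoid.
- For strongly convex objectives with condition number $\kappa$, we improve the complexity from $\kappa\log\frac1\varepsilon$ to $\kappa^{1/p}\log\frac1\varepsilon$. This is optimal for deterministic methods (Theorem 7).
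- We characterize the optimal exponent for every class of atom sets with natural closure properties (Theorem 9). Polynomial acceleration is possible exactly for superreflexive atomic norms, and then with an LMO of any fixed accuracy (Corollary 10).

**Related Work:** The semi-greedy method of Lu et al. (2018), like that of Locatello et al. (2018), relies on random directions and has a dimension-dependent rate. Lu et al. (2020) obtain $\mathcal O(1/T^2)$ for boosting by subtracting fitted atoms from gradients, which requires an inner product. d'Aspremont et al. (2018) make Nesterov's method affine invariant by choosing the best prox function for the norm. Such functions exist in great generality (Pisier, 1975; Srebro et al., 2011), but the construction of Gatmiry et al. (2024) takes time exponential in the dimension.

The closest exponent appears in work on gradients with relative error. Vasin and Gasnikov (2026) prove a lower bound for linear-span methods whose exponent equals ours after a change of variables. The upper bounds they compare with (e.g. Tyurin et al., 2026) are of order $1/T$ at a fixed error level. Section 3.3 explains how the models differ.

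We use several known tools. The outer loop is linear coupling (Allen-Zhu and Orecchia, 2017), and the filter weights are those of discrete fractional integration (Lubich, 1986). Gannot (2022) also analyzes inexact methods in the frequency domain. Our hard objectives adapt those of Nesterov (2004), Guzmán and Nemirovski (2015) and Diakonikolas and Guzmán (2020). Our hard atom sets come from the weights of Helson and Szegő (1960), through the standard renorming that makes a basis monotone.

**Notation:** The atomic norm $\|\cdot\|_{\mathcal A}$ is the gauge of $\operatorname{conv}(\mathcal A)$, assumed to be a norm on $\operatorname{lin}(\mathcal A)$. Gradients are bounded linear functionals, $\langle g,x\rangle$ is the duality pairing, and $\|g\|_*=\sup_{z\in\mathcal A}\langle g,z\rangle$. On $\mathbb R^m$, the standard basis is $(e_i)$, $\mathbf 1=\sum_ie_i$, and $P_k$ zeroes all coordinates after the $k$-th. The dual of a norm $N$ is $N^\circ$.

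## 2. Matching Pursuit as a Black-Box Method

Throughout, $f$ is convex, differentiable and $L$-smooth in the atomic norm:

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|_{\mathcal A}^2 .$$

We assume that (1) has a minimizer $x^\star$ with $\|x_0-x^\star\|_{\mathcal A}\le R$.

**The LMO.** Given a functional $g$, an LMO of accuracy $\delta\in(0,1]$ returns an atom $z$ with $\langle g,z\rangle\le-\delta\|g\|_*$. We write

$$J(g):=\langle g,z\rangle z .$$

The affine invariant MP of Locatello et al. (2018) repeats the step $x\mapsto x-J(\nabla f(x))/L$. By smoothness,

$$f\big(x-J(\nabla f(x))/L\big)\le f(x)-\tfrac{\delta^2}{2L}\|\nabla f(x)\|_*^2 .\tag{2}$$

**Definition 1.** A *black-box method* learns about $f$ only through gradient calls $x\mapsto(f(x),\nabla f(x))$, and about $\mathcal A$ only through the LMO. It may know $L$, $R$, $\delta$ and a class containing $\mathcal A$. Its queries, computation and output are unrestricted.

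Our lower bounds cover methods in this sense, affine invariant or not. Our algorithms only form linear combinations of gradients, linear combinations of points, and pairings between the two.

### 2.1 Affine Invariant Width

For a given inner product, MP rates depend on the ratio between the minimal directional width and the radius of $\mathcal A$. We remove the dependence on the inner product by allowing the best one.

**Definition 2.** The set $\mathcal A$ has *width* $\omega\in(0,1]$ if some inner product norm $|\cdot|$ on $\operatorname{lin}(\mathcal A)$ satisfies $\omega\|x\|_{\mathcal A}\le|x|\le\|x\|_{\mathcal A}$.

The best value of $1/\omega$ is the Banach–Mazur distance to Hilbert space. The method is not given $|\cdot|$. We set

$$\theta:=\delta\omega,\qquad q:=\tfrac2\pi\arcsin\theta\in(0,1].$$

**Note.** Proofs are in the appendix. The upper bounds hold for every sequence of valid LMO answers.

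## 3. Accelerating Affine Invariant Matching Pursuit

### 3.1 Splitting the Momentum

Summing past gradients is an integration of order one. We replace it by two fractional integrations of order $q/2$. The first acts on gradients before the LMO, and the second acts on the returned atoms. For a horizon $T$, let

$$\rho=1-\frac1T,\qquad w_0=1,\qquad w_k=\rho\,\frac{k-1+q/2}{k}\,w_{k-1},$$

so that $\sum_kw_k\zeta^k=(1-\rho\zeta)^{-q/2}$.

> **Algorithm 1: Fractional Accelerated Matching Pursuit**
>
> 1. **init** $x_0\in\operatorname{lin}(\mathcal A)$ and $\eta=\theta^2/(8L)$
> 2. **for** $t=1,\dots,T$
> 3. $\quad d_t:=\rho\sum_{j=1}^{t-1}w_{t-1-j}\,J(s_j)$
> 4. $\quad y_t:=\frac{t-1}{t+1}\,x_{t-1}+\frac2{t+1}\,(x_0-\eta d_t)$
> 5. $\quad x_t:=y_t-J(\nabla f(y_t))/L$, and $h_t:=t\,\nabla f(y_t)$
> 6. $\quad s_t:=\sum_{j=1}^{t}w_{t-j}h_j$; call the LMO and store $J(s_t)$
> 7. **end for**

The vector $x_T-x_0$ combines at most $2T$ atoms.

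To see affine invariance, let $\mathcal A=B\hat{\mathcal A}$ and $\hat f=f\circ B$ for a surjective linear map $B$. An atom $\hat z$ is a valid answer to $B^\top g$ exactly when $B\hat z$ is a valid answer to $g$, and then $B\hat J(B^\top g)=J(g)$. With the same parameters and $B\hat x_0=x_0$, induction gives $B\hat x_t=x_t$. Translations simply shift the iterates.

### 3.2 Affine Invariant Accelerated Rate

The analysis needs only one property of the directions $d_t$.

**Lemma 3.** Let $a,b>0$. Suppose a rule computes $d_t$ from $h_1,\dots,h_{t-1}$ and satisfies, for every sequence of functionals,

$$\sum_{t=1}^T\langle h_t,d_t\rangle\ \ge\ a\Big\|\sum_{t=1}^Th_t\Big\|_*^2-b\sum_{t=1}^T\|h_t\|_*^2 .\tag{3}$$

Then lines 4–5 with $\eta=\delta^2/(4bL)$ give $f(x_T)-f(x^\star)\le\dfrac{2bLR^2}{a\delta^2T^2}$.

**Lemma 4.** If $\mathcal A$ has width $\omega$, lines 3 and 6 satisfy (3) with $a=\theta^2T^{q-1}/(3\pi)$ and $b=2/\omega^2$.

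**Theorem 5.** Let $\mathcal A$ have width $\omega$, in finite or infinite dimension. For every $T\ge1$, Algorithm 1 satisfies

$$f(x_T)-f(x^\star)\le\frac{12\pi\,LR^2}{\theta^4\,T^{1+q}} .$$

**Discussion.** In the unknown inner product, the LMO can turn its input by an angle of up to $\arccos\theta$. Each filter adds a phase lag of less than $q\pi/4$. Momentum stays positively correlated with the gradients while these three angles sum to less than $\pi/2$, and this determines $q$. For example, $\theta=1/2$ gives $T^{-4/3}$ and $\theta=1/\sqrt2$ gives $T^{-3/2}$. For $\theta=1$ the map $J$ is linear, the filters merge into one discounted sum, and we recover $T^{-2}$.

**Relation to Previous MP Rates.** The affine invariant rate of Locatello et al. (2018) is $\mathcal O(LR_{\mathcal A}^2/(\delta^2T))$, where $R_{\mathcal A}$ is the radius of the initial level set. Theorem 5 improves the exponent for every $\theta>0$ and uses only the initial distance. Unlike their accelerated rate, it needs neither a sampling distribution nor a finite-dimensional span.

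### 3.3 A Matching Lower Bound

**Theorem 6.** Let $\delta,\omega\in(0,1]$ with $\theta<1$, and let $n\ge CT^6(1-\theta)^{-2}\log(M+T+1)$ for an absolute constant $C$. Consider a randomized black-box method on $\mathbb R^n$ with $T$ gradient calls and $M$ LMO calls. For all $L,R>0$, there are a compact atom set of width $\omega$, an LMO of accuracy $\delta$ and an objective on which its output $\hat x$ satisfies

$$\mathbb E f(\hat x)-f(x^\star)\ge10^{-5}\,q\,\omega^2\,\frac{LR^2}{T^{1+q}} .$$

**Discussion.** The budget $M$ may be exponential in $n/T^6$. So exponentially many LMO calls give the same order as two calls per gradient. A method that is given the inner product of Definition 2 attains $\mathcal O(1/T^2)$. The loss of $T^{1-q}$ is therefore the exact price of not knowing it. In particular, the rate of d'Aspremont et al. (2018) cannot in general be reached with polynomially many LMO calls.

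**Relation to Relative Gradient Errors.** In the unknown inner product, $J(\nabla f(x))$ is a gradient with relative error $\sqrt{1-\theta^2}$. The lower bound of Vasin and Gasnikov (2026) concerns methods confined to the span of these vectors. Our methods also see the gradient as a functional, can query the LMO anywhere, and may have an exact LMO. Hence their bound does not imply Theorem 6. Conversely, Theorem 5 does not settle their model, because line 6 needs the extra access.

### 3.4 Strong Convexity and Linear Rates

**Theorem 7.** Consider atom sets of width $\omega$ and objectives that are also $\mu$-strongly convex in $\|\cdot\|_{\mathcal A}$. Let $\kappa=L/\mu$ and $p=1+q$.

(i) Restarting Algorithm 1 every $\lceil(48\pi\kappa/\theta^4)^{1/p}\rceil$ iterations at least halves the suboptimality in each run.

(ii) Let $\omega^2\kappa\ge4$ and $n\ge M+2T+2$. For every deterministic black-box method on $\mathbb R^n$ with $T$ gradient calls and $M$ LMO calls, some quadratic instance has

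$$f(\hat x)-f(x^\star)\ge\big(1-2(\omega^2\kappa)^{-1/p}\big)^{2T}\big(f(x_0)-f(x^\star)\big).$$

**Relation to the Previous MP Linear Rate.** Plain MP contracts by $1-\delta^2/\kappa$ per step. For fixed $\delta$ and $\omega$, Theorem 7 replaces $\kappa$ by $\kappa^{1/p}$, and no deterministic method achieves a smaller power.

## 4. General Atom Sets

Many infinite-dimensional atom sets have no positive width. To treat them, we describe a class of atom sets by the finite-dimensional pieces of their dual norms.

**Definition 8.** A *geometry* $\mathcal C$ is a collection of seminorms on the spaces $\mathbb R^m$, $m\ge1$, not all zero. It must be closed under composition with linear maps, under $(\nu,\nu')\mapsto(\nu^2+\nu'^2)^{1/2}$, and under pointwise limits. An atom set *has geometry* $\mathcal C$ if $c\mapsto\|\sum_ic_ih_i\|_*$ lies in $\mathcal C$ for all functionals $h_1,\dots,h_m$.

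Every geometry contains all Euclidean seminorms. Every atom set has a smallest geometry, denoted $\mathcal C(\mathcal A)$.

Call a seminorm $\nu$ *$\delta$-basic* if $\delta\,\nu(P_kc)\le\nu(c)$ for all $k$ and $c$. Define

$$\Lambda_m:=\sup\Big\{\nu(\mathbf 1)^2:\ \nu\in\mathcal C\text{ is $\delta$-basic on }\mathbb R^m,\ \sum_i\nu(e_i)^2\le1\Big\}\in[1,m].$$

Vectors supported on successive blocks of coordinates again define a $\delta$-basic seminorm, so $\Lambda_{mk}\le\Lambda_m\Lambda_k$. The sequence is also nondecreasing, so we may set

$$\alpha:=\lim_{m\to\infty}\frac{\log\Lambda_m}{\log m}=\inf_{m\ge2}\frac{\log\Lambda_m}{\log m},\qquad p(\mathcal C,\delta):=2-\alpha .$$

**Theorem 9.** Let $\mathcal C$ be a geometry, $\delta\in(0,1]$ and $p=p(\mathcal C,\delta)$.

(i) For every $p'<p$ there are a constant $C'$ and an affine invariant black-box method with $T$ gradient calls and at most $C'T$ LMO calls. On every atom set with geometry $\mathcal C$, its error is at most $C'LR^2/T^{p'}$.

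(ii) Consider a black-box method on $\mathbb R^n$ with $T$ gradient calls and $M$ LMO calls, which may be randomized if $\delta<1$. If $n$ is large enough in terms of $T,M,\delta$, its expected error on some instance with geometry $\mathcal C$ is at least $cLR^2/(T^p\log(T+1))$. Here $c>0$ is an absolute constant.

**Corollary 10.** For every atom set and every $\delta\in(0,1]$, we have $p(\mathcal C(\mathcal A),\delta)>1$ if and only if the completion of $(\operatorname{lin}(\mathcal A),\|\cdot\|_{\mathcal A})$ is superreflexive, that is, has an equivalent uniformly convex norm.

**Discussion.** The method in (i) has the same form as Algorithm 1: a fixed linear filter, the LMO, and a second fixed linear filter. Its coefficients come from a separation argument and are not explicit.

The seminorms within a factor $1/\omega$ of a Euclidean one form a geometry. For it, Theorems 5, 6 and 9 give $p=1+q$. Taking $\omega=1$ shows that every geometry has $p(\mathcal C,\delta)\le1+\frac2\pi\arcsin\delta$, so an inexact LMO always excludes the exponent 2.

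Part (ii) is a worst case over a class. A method designed for one fully known atom set can be faster.

**Relation to Coordinate Descent.** The unit balls of $\ell_r$ and of the Schatten classes with $1<r<\infty$ are uniformly convex. They therefore admit dimension-free acceleration for every $\delta>0$. Coordinates generate $\ell_1$, which is not superreflexive, so their geometry has exponent one.

## 5. Conclusions

Matching pursuit can be accelerated in an affine invariant way and in infinite dimension, using only its own oracle. For atom sets of width $\omega$ the optimal exponent is $1+\frac2\pi\arcsin(\delta\omega)$, and in general it is determined by basic sequences. We have not matched the dependence of the constants on $\delta$ and $\omega$. It also remains to find explicit optimal filters for other geometries.

# Appendix

Integrals without limits are over the circle $|\zeta|=1$ with normalized arc length. For a sequence $c$, we write $\hat c(\zeta)=\sum_jc_j\zeta^j$.

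## A. Accelerated Rates

### A.1 Proof of Lemma 3

Let $\beta_t=t(t+1)/2$, $g_t=\nabla f(y_t)$ and $G=\sum_th_t$. Line 4 says $\beta_ty_t=\beta_{t-1}x_{t-1}+t(x_0-\eta d_t)$. By convexity,

$$\beta_tf(y_t)-\beta_{t-1}f(x_{t-1})-tf(x^\star)\le\langle g_t,\beta_ty_t-\beta_{t-1}x_{t-1}-tx^\star\rangle=\langle h_t,x_0-x^\star-\eta d_t\rangle .$$

Apply (2), sum over $t$, and use (3):

$$\beta_T\big(f(x_T)-f(x^\star)\big)\le R\|G\|_*-\eta a\|G\|_*^2+\sum_t\Big(\eta bt^2-\frac{\delta^2\beta_t}{2L}\Big)\|g_t\|_*^2 .$$

The last sum is nonpositive because $\beta_t\ge t^2/2$. The first two terms total at most $R^2/(4\eta a)=bLR^2/(a\delta^2)$. Divide by $\beta_T\ge T^2/2$. ∎

### A.2 Proof of Lemma 4

For the analysis only, complete $\operatorname{lin}(\mathcal A)$ in the norm $|\cdot|$ and identify functionals with vectors. Then $\omega|s|\le\|s\|_*\le|s|$. The atom $z$ returned for $s$ has $|z|\le1$ and $\langle s,z\rangle^2\ge\theta^2|s|^2$. Hence

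$$|s-J(s)|^2=|s|^2-(2-|z|^2)\langle s,z\rangle^2\le\sigma^2|s|^2,\qquad\sigma:=\sqrt{1-\theta^2}=\cos\tfrac{q\pi}2 .\tag{4}$$

*Step 1: reduction to a quadratic form.* Extend $h$ by zero to $\mathbb Z$. For $j\in\mathbb Z$, let

$$s_j=\sum_{k\ge0}w_kh_{j-k},\qquad s'_j=\rho\sum_{k\ge0}w_kh_{j+1+k}.$$

Then $s_j=0$ for $j\le0$, and $s_j'=0$ for $j\ge T$. Exchanging sums and using (4),

$$\sum_t\langle h_t,d_t\rangle=\sum_{j=1}^{T-1}\langle s'_j,J(s_j)\rangle\ge\sum_{j\in\mathbb Z}\Big(\langle s_j',s_j\rangle-\frac\sigma2|s_j|^2-\frac\sigma2|s'_j|^2\Big).$$

Let $F=\hat w^2=(1-\rho\zeta)^{-q}$. We have $\hat s=\hat w\hat h$ and $\hat s'=\rho\,\overline{\zeta\hat w}\,\hat h$. Parseval's identity and $\rho\le1$ give

$$\sum_t\langle h_t,d_t\rangle\ge\int\big(\operatorname{Re}(\rho\zeta F)-\sigma|F|\big)|\hat h|^2 .$$

Since $|F-\rho\zeta F|=|1-\rho\zeta|^{1-q}\le2$, it follows that

$$\sum_t\langle h_t,d_t\rangle\ge\int(\operatorname{Re}F-\sigma|F|)\,|\hat h|^2-2\sum_t|h_t|^2 .\tag{5}$$

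*Step 2: the phase bound.* Let $\varphi=|\arg(1-\rho\zeta)|<\pi/2$. Concavity of $\cos(q\,\cdot)$ on $[0,\pi/2]$ and $1-\sigma\ge\theta^2/2$ give

$$\cos q\varphi-\sigma\ge(1-\sigma)\Big(1-\frac{2\varphi}\pi\Big)\ge\frac{\theta^2}\pi\cos\varphi .$$

Also $|1-\rho\zeta|\ge\operatorname{Re}(1-\rho\zeta)\ge1/T$. Therefore

$$\operatorname{Re}F-\sigma|F|=|F|(\cos q\varphi-\sigma)\ge\frac{\theta^2}{\pi T\,|1-\rho\zeta|^{1+q}}\ge\frac{\theta^2T^{q-2}}{\pi\,|1-\rho\zeta|^2}.\tag{6}$$

*Step 3: recovering the sum.* Let $E_j=\sum_{t\le j}\rho^{j-t}h_t$. By Parseval,

$$I:=\int\frac{|\hat h|^2}{|1-\rho\zeta|^2}=\sum_{j=1}^{T-1}|E_j|^2+\frac{|E_T|^2}{1-\rho^2}.$$

From $h_j=E_j-\rho E_{j-1}$ we get $G:=\sum_th_t=E_T+\frac1T\sum_{j=1}^{T-1}E_j$. Cauchy–Schwarz yields

$$|G|^2\le\Big(1-\rho^2+\frac{T-1}{T^2}\Big)I\le\frac{3I}T .$$

Combining this with (5) and (6),

$$\sum_t\langle h_t,d_t\rangle\ge\frac{\theta^2T^{q-1}}{3\pi}|G|^2-2\sum_t|h_t|^2 .$$

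Finally, use $|G|\ge\|G\|_*$ and $|h_t|\le\|h_t\|_*/\omega$. ∎

### A.3 Proofs of Theorem 5 and Theorem 7(i)

Insert the constants of Lemma 4 into Lemma 3. This gives $\eta=\theta^2/(8L)$ and the bound of Theorem 5.

Under strong convexity we may take $R^2=2(f(x_0)-f(x^\star))/\mu$. One run then multiplies the suboptimality by at most $24\pi\kappa/(\theta^4T^p)\le\frac12$. ∎

## B. Lower Bounds

### B.1 From Basic Sequences to Hard Instances

Let $m=T+1$ and $K\ge1/\delta$. Fix a seminorm $\nu$ on $\mathbb R^m$ with $\nu(e_i)\le1$ and $\nu(P_kc)\le K\nu(c)$ for all $i,k,c$. Put $\bar\nu=(\nu^2+\|\cdot\|_2^2)^{1/2}$. Let $\gamma$ be the minimum of $\bar\nu$ on the probability simplex, so $\gamma\ge m^{-1/2}$.

Let $\Delta=\{\lambda\ge0:\sum_i\lambda_i\le1\}$. Fix a differentiable $\psi\ge0$ with $\psi(0)=0$, $\psi(e_m)\le1$ and $|\partial_i\psi|\le2$ on $\Delta$. Assume it is $(1/\Gamma)$-strongly convex in $\bar\nu$, with $\Gamma\ge1$.

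**Proposition 11.** Consider a black-box method on $\mathbb R^n$ with $T$ gradient calls and $M$ LMO calls. Assume one of the following:

- it is deterministic and $n\ge M+2m$;
- $K>1$ and $n\ge m+512\,m^6(1-K^{-2})^{-2}\log(4m(M+m))$.

Then there are a matrix $U\in\mathbb R^{n\times m}$ with orthonormal columns and an instance such that

$$N\le\|\cdot\|_*\le\delta KN,\qquad\text{where }N(g):=\big(\nu(U^\top g)^2+\|g\|_2^2\big)^{1/2},$$

and

$$\mathbb Ef(\hat x)-f(x^\star)\ge\frac{\gamma^2LR^2}{1500\,\Gamma\,\delta^2K^2\,m}.$$

*Proof.* We build an instance for each $U=(u_1,\dots,u_m)$ and choose $U$ at the end. Take $x_0=0$. It suffices to treat one pair $(L,R)$, since rescaling the argument and values of $f$ gives any other.

*The atoms.* For $0\le k\le m$, define

$$\chi_k=1+(K^2-1)\frac{m-k}m,\qquad N_k(g)=\big(\nu(P_kU^\top g)^2+\chi_k\|g\|_2^2\big)^{1/2}.$$

Then $N_m=N$ and $N_k\le KN$. Let $B_k$ be the compact convex set with support function $N_k$, and let

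$$\mathcal A=B_m\cup\bigcup_{k=0}^m\delta B_k .$$

Thus $\|g\|_*=\max\{N(g),\,\delta\max_kN_k(g)\}$. This gives $N\le\|\cdot\|_*\le\delta KN$, and dually

$$\|x\|_{\mathcal A}\le N^\circ(x)\le\delta K\|x\|_{\mathcal A}.\tag{7}$$

*The LMO.* For $g=0$ it returns $0$. Otherwise, let $j$ be the smallest maximizer of $N_j(g)$. Let $c=P_jU^\top g$, and let $y$ be the subgradient of $\nu$ at $c$ of least Euclidean norm. Set

$$z=\frac{\nu(c)\,UP_jy+\chi_jg}{N_j(g)} .$$

By Cauchy–Schwarz, $\langle g',z\rangle\le N_j(g')$ for all $g'$, with equality at $g'=g$. So $z\in B_j$, and the oracle returns the atom $-\delta z$. This answer is valid because $N_j(g)\ge\|g\|_*$.

*The objective.* Let $\xi=1/(2m+2)$, $r(x)=(1+\xi^2\|x\|_2^2)^{1/2}$ and $b_i=(m+1-i)/m$. Define

$$\ell_i(x)=1-\langle u_i,x\rangle+b_i\,r(x),\qquad\Phi(\ell)=\max_{\lambda\in\Delta}\Big\{\langle\lambda,\ell\rangle-\frac{\psi(\lambda)}{10m}\Big\},\qquad f(x)=\Phi(\ell(x)).$$

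The function $\Phi$ is convex, coordinatewise nondecreasing and nonnegative, and it vanishes when $\ell\le0$. Hence $f$ is convex. The gradient of $\Phi$ is the unique maximizer $\lambda$, and $\Phi$ is $10m\Gamma$-smooth in $\bar\nu^\circ$ (Nesterov, 2005, Theorem 1).

*Smoothness.* We use three bounds:

- $\|x\|_2\le\sqrt{m+1}\,N^\circ(x)$, because $N\le\sqrt{m+1}\,\|\cdot\|_2$;
- $\bar\nu^\circ(U^\top x)\le N^\circ(x)$, because $N(U\lambda)=\bar\nu(\lambda)$;
- $\bar\nu^\circ(b)\le\|b\|_2\le\sqrt m$.

Since $r$ is $\xi$-Lipschitz in $\|\cdot\|_2$, they give $\bar\nu^\circ(\ell(x')-\ell(x))\le2N^\circ(x'-x)$. Since $r$ is $\xi^2$-smooth in $\|\cdot\|_2$ and $0\le\langle\lambda,b\rangle\le1$, the maximizer $\lambda$ at $\ell(x)$ satisfies

$$\langle\lambda,\ell(x')-\ell(x)\rangle\le\langle\nabla f(x),x'-x\rangle+\tfrac12N^\circ(x'-x)^2 .$$

So $f$ is $(40m\Gamma+1)$-smooth in $N^\circ$. By (7) we may take $L=41m\Gamma\delta^2K^2$.

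*The minimizer.* By the minimax theorem, some $\bar x$ has $N^\circ(\bar x)\le1$ and $\langle u_i,\bar x\rangle\ge\gamma$ for all $i$. Let $x^\star=4\bar x/\gamma$. Then $\xi\|x^\star\|_2\le2$, so $r(x^\star)\le3$ and $\ell(x^\star)\le0$. Thus $f(x^\star)=0$ is the minimum, and we may take $R=4/\gamma$.

*What a query reveals.* Let $\epsilon=(1-K^{-2})/(16m^3)$. Call a vector $v$ *$k$-blind* if $|\langle u_i,v\rangle|\le\epsilon\|v\|_2$ for all $i>k$.

(a) Let $g$ be $k$-blind and $j>k$. Then $\nu(P_jU^\top g)\le\nu(P_kU^\top g)+m\epsilon\|g\|_2$ and $\nu(P_kU^\top g)\le m\|g\|_2$. Hence

$$N_j(g)^2-N_k(g)^2\le\Big(3m^2\epsilon-\frac{K^2-1}m\Big)\|g\|_2^2\le0 .$$

The LMO therefore selects an index at most $k$, and its answer is determined by $g,u_1,\dots,u_k$.

(b) Let $x$ be $k$-blind, with $k<m$. Since $\epsilon\le\xi/(4m)$, we have $|\langle u_i,x\rangle|\le r(x)/(4m)$ for $i>k$. So $\ell_{k+1}(x)-\ell_i(x)\ge1/(2m)$ for $i>k+1$. Moving mass from $\lambda_i$ to $\lambda_{k+1}$ then increases the expression defining $\Phi$ at rate at least $\frac1{2m}-\frac4{10m}>0$. The maximizer is thus supported on the first $k+1$ coordinates. Consequently $f(x)$ and $\nabla f(x)$ are determined by $x,u_1,\dots,u_{k+1}$.

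(c) If $x$ is $T$-blind, then $\ell_m(x)\ge1$. Taking $\lambda=e_m$ gives $f(x)\ge0.9$.

*Choosing $U$.* We may assume that exactly $T$ gradient calls are made. Simulate the method with truncated oracles. After $k$ gradient answers, the LMO maximizes only over $j\le k$, and the next gradient call restricts $\lambda$ to the first $k+1$ coordinates.

Each query or output issued after $k$ gradient answers is then a function of the random seed and $u_1,\dots,u_k$. Suppose each such vector is $k$-blind. By (a) and (b), the simulated run is the true run. By (c), $f(\hat x)\ge0.9$.

For a deterministic method, choose $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and to all vectors issued after at most $k$ gradient answers. This is possible because $n\ge M+2m$.

For a randomized method, draw $U$ uniformly. Given the seed and $u_1,\dots,u_k$, each $u_i$ with $i>k$ is uniform on the unit sphere of a subspace of dimension $n-k$. A uniform unit vector in $\mathbb R^d$ has a given coordinate larger than $\epsilon$ in absolute value with probability at most $2e^{-d\epsilon^2/2}$ (Ball, 1997, Lemma 2.2). Blindness therefore fails somewhere with probability at most

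$$2m(M+m)\,e^{-(n-m)\epsilon^2/2}\le\tfrac12 .$$

So some fixed $U$ has $\mathbb Ef(\hat x)\ge0.45$.

In both cases the claim follows from $LR^2=656\,m\Gamma\delta^2K^2/\gamma^2$. ∎

### B.2 Proof of Theorem 6

The next lemma is the classical Helson–Szegő argument.

**Lemma 12.** For $\rho\in[0,1)$, define $W\in\mathbb R^{m\times m}$ by $\|c\|_W^2=c^\top Wc=\int|\hat c|^2\,|1-\rho\zeta|^{q-1}$. Then $\theta\|P_kc\|_W\le\|c\|_W$ for all $k$ and $c$.

*Proof.* Let $H=(1-\rho\zeta)^{q-1}$. Its argument is at most $(1-q)\pi/2$ in absolute value, so $\operatorname{Re}H\ge\theta|H|$. Hence $\big||H|-\theta H\big|\le\sigma|H|$, with $\sigma=\sqrt{1-\theta^2}$.

Write $c'=P_kc$ and $c''=c-c'$. The function $\hat c''\,\overline{\hat c'}\,H$ contains only positive powers of $\zeta$, so its integral is zero. Therefore

$$|c'^\top Wc''|=\Big|\int\hat c''\,\overline{\hat c'}\,(|H|-\theta H)\Big|\le\sigma\|c'\|_W\|c''\|_W .$$

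It follows that

$$\|c\|_W^2\ge\|c'\|_W^2-2\sigma\|c'\|_W\|c''\|_W+\|c''\|_W^2\ge\theta^2\|c'\|_W^2 .\qquad∎$$

To prove Theorem 6, take $\rho=1-1/m$ and $\nu=\|\cdot\|_W/\|e_1\|_W$. We apply Proposition 11 with $K=1/\theta$, $\psi=\bar\nu^2/2$ and $\Gamma=1$. The Hessian of $\psi$ is positive definite with diagonal entries 2, so the conditions on $\psi$ hold.

Here $N$ is Euclidean and $\delta K=1/\omega$. By (7), the norm $\omega N^\circ$ shows that $\mathcal A$ has width $\omega$.

It remains to bound $\gamma$. Write $\zeta=e^{i\vartheta}$ with $|\vartheta|\le\pi$. Since $\rho\ge\frac12$, we have $|1-\rho\zeta|^2\ge4\rho\sin^2(\vartheta/2)\ge\vartheta^2/\pi^2$. Thus

$$\|e_1\|_W^2\le\int_0^1x^{q-1}\,dx=\frac1q .$$

On the arc $|\vartheta|\le1/m$ we have $|1-\rho\zeta|\le2/m$. On the same arc, any probability vector $\lambda$ satisfies

$$|\hat\lambda|\ge\sum_j\lambda_j\cos\big(\vartheta(j-\tfrac{m+1}2)\big)\ge\cos\tfrac12 .$$

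Hence

$$\|\lambda\|_W^2\ge\frac{\cos^2(1/2)}{\pi m}\Big(\frac m2\Big)^{1-q}\ge\frac{m^{-q}}9,$$

and so $\gamma^2\ge q\,m^{-q}/9$. Since $m^{1+q}\le4T^{1+q}$, the expected error is at least $q\omega^2LR^2/(54000\,T^{1+q})$. ∎

### B.3 Proof of Theorem 7(ii)

Let $m=T+1$, $x_0=0$ and $\rho=1-2(\omega^2\kappa)^{-1/p}\in[0,1)$. Take $W$ from Lemma 12, and define $S$ by $c^\top Sc=\int|\hat c|^2|1-\rho\zeta|^{-2}$. Then $S_{ij}=\rho^{|i-j|}/(1-\rho^2)$, so $S^{-1}$ is tridiagonal. The two weights have ratio $|1-\rho\zeta|^{-p}$, which gives

$$(1-\rho)^pW^{-1}\preceq S^{-1}\preceq2^pW^{-1}.$$

Let $\Pi=I-UU^\top$ and $N_k(g)^2=\|P_kU^\top g\|_W^2+\|\Pi g\|_2^2$. Build $\mathcal A$ from these seminorms as in Proposition 11. Lemma 12 gives $N_k\le N_m/\theta$. So (7) holds with $N=N_m$ and $K=1/\theta$, and $\mathcal A$ has width $\omega$. For $g\neq0$, the LMO returns $-\delta\nabla N_j(g)$, where $j$ is the smallest maximizer of $N_j(g)$.

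With $c=U^\top x$, define

$$f(x)=\tfrac12c^\top S^{-1}c-c_1+\tfrac12\|\Pi x\|_2^2 .$$

Since $N^\circ(x)^2=c^\top W^{-1}c+\|\Pi x\|_2^2$, we may take $L=2^p/\omega^2$ and $\mu=(1-\rho)^p$. Their ratio is $\kappa$.

Consider a query orthogonal to $u_{k+1},\dots,u_m$. For an LMO query, $N_j=N_k$ at that query for all $j\ge k$, so the answer is determined by the query and $u_1,\dots,u_k$. For a gradient query, tridiagonality shows that the answer is determined by the query and $u_1,\dots,u_{k+1}$.

Choosing $U$ as in the deterministic case of Proposition 11 therefore forces $c_m=0$ at the output. The minimizer has $c^\star=Se_1$, so Cauchy–Schwarz gives

$$f(\hat x)-f(x^\star)\ge\frac{(c_m^\star)^2}{2S_{mm}}=\rho^{2T}\,\frac{S_{11}}2=\rho^{2T}\big(f(0)-f(x^\star)\big).\qquad∎$$

## C. General Atom Sets

### C.1 Proof of Theorem 9(i)

We first find a momentum rule for one fixed horizon, and then apply it at every time scale.

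**Lemma 13.** Let $\Lambda>\Lambda_m$. There are a finite set $\mathcal S$ of triples $(i,k,c)$, with $1\le k<i\le m$ and $c=P_kc\in\mathbb R^m$, and reals $\lambda_{i,k,c}$ with the following property. For every atom set with geometry $\mathcal C$, all $h_1,\dots,h_m$ and all valid LMO answers,

$$\sum_{(i,k,c)\in\mathcal S}\lambda_{i,k,c}\Big\langle h_i,J\Big(\sum_{j\le k}c_jh_j\Big)\Big\rangle\ge\frac1\Lambda\Big\|\sum_ih_i\Big\|_*^2-\sum_i\|h_i\|_*^2 .$$

Here the LMO is called once for each pair $(k,c)$ that occurs.

*Proof.* Let $\Omega$ be the set of tuples $(\nu^2,(y^{k,c}))$ of the following kind. The seminorm $\nu\in\mathcal C$ on $\mathbb R^m$ has $\sum_i\nu(e_i)^2=1$. For every $1\le k<m$ and every $c=P_kc$, the vector $y=y^{k,c}\in\mathbb R^m$ satisfies

$$\langle c,y\rangle\ge\delta^2\nu(c)^2,\qquad\langle c',y\rangle^2\le\langle c,y\rangle\,\nu(c')^2\quad\text{for all }c'\in\mathbb R^m.\tag{8}$$

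In the variables $(\nu^2,y)$, these are linear and second-order cone constraints. The squares of seminorms in $\mathcal C$ form a closed convex cone. So $\Omega$ is convex and closed in the product topology. Moreover, $\nu(c)^2$, $\langle c,y^{k,c}\rangle$ and each $(y_i^{k,c})^2$ are at most $\|c\|_2^2$. By Tychonoff's theorem, $\Omega$ is compact.

Suppose a point of $\Omega$ has $y_i^{k,c}=0$ whenever $i>k$. Given $c'$ and $k$, put $c=P_kc'$ and $y=y^{k,c}$. Then $\langle c',y\rangle=\langle c,y\rangle$, and (8) gives

$$\delta^2\nu(c)^2\le\langle c,y\rangle\le\nu(c')^2 .$$

So $\nu$ is $\delta$-basic, and $\nu(\mathbf 1)^2\le\Lambda_m<\Lambda$.

The closed conditions $\nu(\mathbf 1)^2\ge\Lambda$ and $y_i^{k,c}=0$ for $i>k$ therefore have no common solution in $\Omega$. By compactness, this remains true for a finite set $\mathcal S$ of triples. The image of $\Omega$ under the linear map to $\big(\nu(\mathbf 1)^2,(y_i^{k,c})_{\mathcal S}\big)$ is thus compact, convex and disjoint from the ray $[\Lambda,\infty)\times\{0\}$.

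Strict separation gives $\tau\ge0$ and reals $\lambda_{i,k,c}$ with

$$\tau\big(\nu(\mathbf 1)^2-\Lambda\big)<\sum_{\mathcal S}\lambda_{i,k,c}\,y_i^{k,c}\qquad\text{on }\Omega .$$

By compactness, this survives a small increase of $\tau$. We may therefore assume $\tau>0$ and rescale to $\tau=1/\Lambda$.

Now take $h_1,\dots,h_m$, not all zero, and normalize so that $\sum_i\|h_i\|_*^2=1$. Put

$$\nu(c)=\Big\|\sum_jc_jh_j\Big\|_*,\qquad y_i^{k,c}=\Big\langle h_i,J\Big(\sum_jc_jh_j\Big)\Big\rangle .$$

If $z$ is the returned atom, then $\langle c',y^{k,c}\rangle=\langle\sum_jc'_jh_j,z\rangle\,\langle\sum_jc_jh_j,z\rangle$, which implies (8). So this tuple lies in $\Omega$, and the separating inequality is the claim. ∎

Given $p'<p$, choose $m\ge2$ and $\Lambda$ with $\Lambda_m<\Lambda\le m^{2-p'}$. Rounding $T$ down changes only the constant, so assume $T=m^\ell$.

For $0\le j\le\ell$, partition time into consecutive blocks of length $m^j$. Let $V_j$ be the sum over these blocks of $\|\sum_{t\in\text{block}}h_t\|_*^2$.

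A block of length $m^{j+1}$ has $m$ sub-blocks, with sums $H_1,\dots,H_m$. For $t$ in the $i$-th sub-block, let

$$d_t^{(j)}=\sum_{(k,c):\,(i,k,c)\in\mathcal S}\lambda_{i,k,c}\,J(c_1H_1+\dots+c_kH_k).$$

Since $k<i$, this uses only completed sub-blocks. Lemma 13 gives $\sum_t\langle h_t,d_t^{(j)}\rangle\ge V_{j+1}/\Lambda-V_j$.

With $d_t=\sum_{j<\ell}\Lambda^{-j}d_t^{(j)}$, these inequalities telescope to (3), with $a=\Lambda^{-\ell}\ge T^{p'-2}$ and $b=1$. Lemma 3 bounds the error by $2LR^2/(\delta^2T^{p'})$.

There are fewer than $T$ blocks of length at least $m$, so at most $(|\mathcal S|+1)T$ LMO calls are made. Affine invariance follows as in Section 3.1. ∎

### C.2 Proof of Theorem 9(ii)

Let $\gamma_m$ be the supremum, over $\delta$-basic $\nu\in\mathcal C$ on $\mathbb R^m$ with all $\nu(e_i)\le1$, of the minimum of $\nu$ on the probability simplex.

**Lemma 14.** For all $m\ge2$, we have $\gamma_m^2\ge m^{\alpha-1}$.

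*Proof.* The Euclidean norm gives $\gamma_m^2\ge1/m$, so assume $\alpha>0$.

The sequence $\gamma_m$ is nonincreasing, and $\gamma_{mk}\le\gamma_m\gamma_k$. For the latter, choose in each of $m$ successive blocks of $k$ coordinates a convex combination of seminorm at most $\gamma_k$. These $m$ vectors define a $\delta$-basic seminorm in $\mathcal C$, so one of their convex combinations has seminorm at most $\gamma_m\gamma_k$.

Next we show that

$$\Lambda_m\le\sum_{k\le m}\gamma_k^2 .\tag{9}$$

Let $\nu$ be admissible for $\Lambda_m$. Choose $y$ with $\langle\mathbf 1,y\rangle=\nu(\mathbf 1)$ and $\langle\cdot,y\rangle\le\nu$. Put $v_i=\max(y_i,0)/\nu(e_i)$, with $0/0=0$, and let $v_{(k)}$ be the $k$-th largest value.

If $v_{(k)}>0$, take the vectors $e_i/\nu(e_i)$ for the $k$ largest values, in their original order. They define a $\delta$-basic seminorm, and pairing with $y$ shows that all their convex combinations have seminorm at least $v_{(k)}$. Hence $v_{(k)}\le\gamma_k$. Now $\nu(\mathbf 1)\le\sum_i\nu(e_i)v_i$, and Cauchy–Schwarz gives (9).

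Suppose the lemma fails for some $m$. Then $\gamma_m^2\le m^{\alpha'-1}$ for some $\alpha'\in(0,\alpha)$. Monotonicity and submultiplicativity give $\gamma_k^2\le m\,k^{\alpha'-1}$ for all $k$. By (9), $\Lambda_k=\mathcal O(k^{\alpha'})$, which contradicts $\Lambda_k\ge k^\alpha$. ∎

Let $m=T+1$, and choose $\nu$ as in the definition of $\gamma_m$ with minimum at least $\gamma_m/2$. We apply Proposition 11 with $K=1/\delta$ and

$$\psi(\lambda)=\tfrac12\|\lambda\|_r^2,\qquad r=1+\frac1{\log(3m)} .$$

The partial derivatives of $\psi$ lie in $[0,1]$ on $\Delta$, and $\psi$ is $(r-1)$-strongly convex in $\|\cdot\|_r$ (Ball et al., 1994). Since $\bar\nu\le\sqrt2\,\|\cdot\|_1\le\sqrt2\,e\,\|\cdot\|_r$, we may take $\Gamma=2e^2\log(3m)$.

Because $\delta K=1$, the dual atomic norm equals $N$, which belongs to $\mathcal C$. By Lemma 14, the expected error is at least an absolute constant times $LR^2m^{\alpha-2}/\log(3m)$. ∎

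### C.3 Proof of Corollary 10

Let $X$ be the completion of $\operatorname{lin}(\mathcal A)$. We use three classical facts.

1. Superreflexivity passes from a space $Y$ to $Y^*$, to $\ell_2(Y)$ and to ultrapowers of $Y$ (Day, 1941; Enflo, 1972; James, 1972a).
2. In a superreflexive space, for each $K$ there are $C$ and $r\in(1,2]$ such that $\|\sum_ih_i\|\le C(\sum_i\|h_i\|^r)^{1/r}$ for every finite basic sequence with basis constant at most $K$ (Gurarii and Gurarii, 1971; James, 1972b).
3. If $X$ is not superreflexive, then for every $k$ the unit balls of $X$ and $X^*$ contain $x_1,\dots,x_k$ and $g_1,\dots,g_k$ with $\langle g_i,x_j\rangle=\frac12$ for $i\le j$ and $\langle g_i,x_j\rangle=0$ for $i>j$ (James, 1972a).

Suppose $X$ is superreflexive. Every seminorm in $\mathcal C(\mathcal A)$ is a limit of seminorms $c\mapsto\|\sum_ic_ih_i\|$ with $h_i\in\ell_2(X^*)$. It is therefore realized in one fixed ultrapower of $\ell_2(X^*)$. Facts 1 and 2 and Hölder's inequality give $\Lambda_m\le C^2m^{2/r-1}$. Hence $\alpha<1$ and $p>1$.

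Suppose $X$ is not superreflexive, and apply Fact 3 with $k=2^m$. Draw $j$ uniformly from $\{1,\dots,2^m\}$ and locate it by binary search. Step $t$ compares $j$ with an index $i_t$ determined by the earlier outcomes. Let $\varepsilon_t=1$ if $j\ge i_t$, and $\varepsilon_t=-1$ otherwise. These are independent fair signs.

The functionals $h_t=\varepsilon_t(2g_{i_t}-g_1)$ are martingale differences with $\|h_t\|_*\le3$ and $\langle h_t,x_j\rangle=\frac12$. The seminorm

$$\nu(c)=\Big(\mathbb E\Big\|\sum_tc_th_t\Big\|_*^2\Big)^{1/2}$$

lies in $\mathcal C(\mathcal A)$ and is $1$-basic by Jensen's inequality. It has $\nu(e_t)\le3$ and $\nu(\mathbf 1)\ge m/2$. Thus $\Lambda_m\ge m/36$ for every $m$, so $\alpha=1$ and $p=1$. ∎
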